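\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textit{#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ier}{\mathrm{IER}}
\newcommand{\aer}{\mathrm{AER}}
\newcommand{\FA}{\textsc{FedAvg}}
\newcommand{\PLT}{\textsc{PureLocalTraining}}
\newcommand{\linf}{\|\ell\|_\infty}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax Rates for Personalized Federated Learning:\\ A Proof without Stability or Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
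\maketitle

\begin{abstract}
Clients with related but unequal data distributions must decide whether to train one model together or separate models alone. For smooth, strongly convex losses, \citet{chen2023} proved that one of these two choices is always minimax rate optimal: \FA{} below a threshold of heterogeneity, and local training above it. Their proof combines a federated form of algorithmic stability, a multi-sample form of Assouad's method, and a random matrix estimate. We give a short proof that uses none of these. The main upper bound comes from the observation that resampling one record leaves the expected minimum of the training objective unchanged. All lower bounds come from the fundamental theorem of calculus on an interval. The argument recovers the stated dependence on every problem parameter, and it does not need the original conditions that the local samples be large and balanced.
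\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Personalization, Minimax Rates, Empirical Risk Minimization, Information Inequality

\section{Introduction}

Training data are often divided among phones, hospitals or other clients that cannot hand them to a central party. Federated learning \citep{mcmahan2017} allows such clients to train together. Whether they gain by doing so depends on how much their data distributions differ.

Suppose that $m$ clients hold $N$ records in total, and that their optimal models lie within distance $R$ of a common center. There are two baselines. In \PLT{}, each client minimizes its own empirical risk. In \FA{}, all clients adopt the minimizer of the pooled empirical risk. \citet{chen2023} showed that, for smooth and strongly convex losses and balanced samples, the minimax excess risk has order
\begin{equation}\label{eq:rate}
  \min\Big\{\frac mN,\;R^2\Big\}+\frac1N .
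\end{equation}
\FA{} attains this order when $R^2\lesssim m/N$, and \PLT{} attains it when $R^2\gtrsim m/N$. Formally, the result consists of two upper bounds (their Theorems 4 and 6) and two lower bounds (their Theorem 8 and Corollary 9).

Their proof has several layers. The bound for local training is quoted from the theory of uniform stability. For \FA{}, a federated notion of stability is established by passing from losses to parameters and back. The $1/N$ term of the lower bound is quoted as well. The other term is reduced to tests between mixtures, which are handled by the Neyman--Pearson lemma, convexity of total variation, Pinsker's inequality and a divergence computation. Finally, a random matrix theorem shows that the hard instances satisfy the assumptions with high probability. This paper shows that two lemmas, each proved in a few lines, can replace these layers.

\subsection{Main Contributions}

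We prove all four statements, using no outside result beyond calculus and the inequalities of Cauchy--Schwarz and Jensen.
\begin{enumerate}
\item We bound excess risk by comparing two \emph{minimum values} that have the same expectation (Lemma~\ref{lem:value}). We never estimate how far a minimizer moves when the data change. The lemma covers local training and the average risk of \FA{} at once, with no condition on the sample sizes.

\item We obtain both terms of both estimation lower bounds from one scalar inequality (Lemma~\ref{lem:scalar}) and one form of prior. No test, mixture or divergence appears, and the sample sizes may be unbalanced.

\item For the excess risk lower bound, we use an instance that satisfies the assumptions for every sample (Corollary~\ref{cor:lb}). This removes the random matrix step, the exceptional event and the restriction on the growth of $m$.
\end{enumerate}
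The remaining piece, the client-wise bound for \FA{}, already had a short proof. We keep its method, with a small change that improves the coefficient of $R^2$.

\subsection{Related Work}

Among later studies of the rate \eqref{eq:rate}, \citet{duan2023} allow outlying clients and prove a lower bound for Gaussian means. That model is neither the logistic one considered here nor one with bounded loss. \citet{yu2025} show that a quadratically regularized objective attains \eqref{eq:rate}, and they quote the lower bound from \citet{chen2023}. Their upper bounds avoid stability but concern squared distances. Converting them to excess risks loses a factor of the condition number relative to \eqref{eq:plt} and \eqref{eq:fa-aer} below.

The usual way to avoid that loss is stability \citep{bousquet2002,shalev2009}, and we borrow from it the device of resampling one record. Completing the square in Lemma~\ref{lem:value} is the calculation behind the inequality of \citet{polyak1963}, which \citet{charles2018} use to prove stability. Closest in spirit is \citet{nguyen2026}, who also work with the empirical optimal value instead of a selected minimizer. They control its mixed differences and apply a new concentration inequality to obtain high-probability bounds. We need only the equality of two expectations.

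Lemma~\ref{lem:scalar} is a Bayesian form of a classical inequality, and we claim no novelty for it. Minimax bounds from the Cram\'er--Rao inequality go back to \citet{hodges1951}, and the integrated version is known as the Chernoff--Rubin--Stein bound \citep{chernoff1956,polyanskiy2025}. \citet[Example 3]{young2026} derives the same constant from an extension of the van Trees inequality, and our scalar prior is a limit of the priors arising there. The van Trees inequality has itself been used for collaborative and private federated estimation \citep{cheng2023,auddy2026}. Treating a product prior one coordinate at a time is the idea of \citet{assouad1983}, and giving each client its own scale follows \citet{chen2023}.

\subsection{Paper Organization}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} proves the two lemmas and states their consequences, and Section~\ref{sec:disc} lists what remains open. Two short calculations are placed in the appendices.

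\section{Problem Setup}\label{sec:setup}

The setting is that of \citet{chen2023}.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$, and $\|\cdot\|$ for the Euclidean norm. Client $i\in[m]$ holds records $z_{i1},\dots,z_{in_i}$ with law $\mathcal D_i$. All $N=\sum_i n_i$ records are independent. The population and empirical risks are
\[
  F_i(w)=\E_{z\sim\mathcal D_i}\ell(w,z),\qquad L_i(w)=\frac1{n_i}\sum_{j\in[n_i]}\ell(w,z_{ij}).
\]
The optimal local model $w_i^\star$ minimizes $F_i$ over $\RR^d$ and belongs to the parameter space $\W\subseteq\RR^d$. For a probability vector $p=(p_1,\dots,p_m)$, put
\[
  F=\sum_i p_iF_i,\qquad L=\sum_i p_iL_i,\qquad \bar w=\sum_i p_iw_i^\star,\qquad v=\sum_i\frac{p_i^2}{n_i}.
\]
Recall that $\bar w$ minimizes $w\mapsto\sum_ip_i\|w_i^\star-w\|^2$. If $p_i=n_i/N$, then $v=1/N$.

\paragraph{Evaluation Metrics.}
An algorithm returns models $\hat w_1,\dots,\hat w_m$. Its individualized and average excess risks are
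\[
  \ier_i=F_i(\hat w_i)-F_i(w_i^\star),\qquad \aer_p=\sum_ip_i\,\ier_i .
\]
As in the original theorems, the baselines are identified with exact minimizers over $\W$. Thus \PLT{} gives client $i$ the minimizer of $L_i$, and \FA{} gives every client the minimizer $\hat w$ of $L$.

\paragraph{Regularity Conditions.}
Fix constants $0<\mu\le\beta$.

\begin{assumption}[Regularity]\label{as:reg}
For every $i\in[m]$:
\begin{enumerate}
\item[(a)] $\W$ is closed and convex.
\item[(b)] For $\mathcal D_i$-almost every $z$, the function $\ell(\cdot,z)$ is nonnegative with $\beta$-Lipschitz gradient on $\RR^d$, and is at most $\linf$ on $\W$. Almost surely, $L_i$ is $\mu$-strongly convex on $\W$.
\item[(c)] $\E_{z\sim\mathcal D_i}\|\nabla\ell(w_i^\star,z)\|^2\le\sigma^2$.
\end{enumerate}
\end{assumption}

A gradient step of size $1/\beta$ lowers $\ell(\cdot,z)$ by at least $\|\nabla\ell\|^2/(2\beta)$ and cannot make it negative. Also, $\E_{z\sim\mathcal D_i}\nabla\ell(w_i^\star,z)=\nabla F_i(w_i^\star)=0$, and $F_i$ is $\beta$-smooth. Hence, for $w\in\W$,
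\begin{equation}\label{eq:facts}
  \|\nabla\ell(w,z)\|^2\le2\beta\linf,\qquad F_i(w)-F_i(w_i^\star)\le\frac\beta2\|w-w_i^\star\|^2 .
\end{equation}
\citet{chen2023} leave implicit the set on which smoothness and nonnegativity hold. Their proofs use \eqref{eq:facts} and $\nabla F_i(w_i^\star)=0$, and our upper bounds involve points outside $\W$ only through these same facts.

\paragraph{Heterogeneity Conditions.}
Each metric is paired with its own measure of heterogeneity. The second condition below implies the first.

\begin{assumption}[Heterogeneity]\label{as:het}
For some $R\ge0$, either
\[
  \text{(a)}\quad\sum_ip_i\|w_i^\star-\bar w\|^2\le R^2,\qquad\text{or}\qquad\text{(b)}\quad\max_i\|w_i^\star-\bar w\|^2\le R^2 .
\]
\end{assumption}

We write $\cP_1$ and $\cP_2$ for the sets of $(w_1^\star,\dots,w_m^\star)\in\W^m$ satisfying (a) and (b), respectively.

\section{Main Results}\label{sec:main}

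\subsection{Upper Bounds for the Two Baselines}

\subsubsection{Minimum Values and Analysis of \PLT}

Replace one training record by a fresh one. If $\hat w$ overfits, this raises the objective at $\hat w$ on average. The expected minimum does not change, so reoptimizing must win back the whole increase. Strong convexity limits how much reoptimizing can win.

\begin{lemma}[Comparison of minimum values]\label{lem:value}
Under Assumption~\ref{as:reg}(a, b), for every probability vector $p$ and every fixed $u\in\W$, the minimizer $\hat w$ of $L$ over $\W$ satisfies
\[
  \E F(\hat w)\le F(u)+\frac{4\beta\linf}{\mu}\,v .
\]
\end{lemma}

\begin{proof}
Replacing $z_{ij}$ by an independent copy $z'$ turns $L$ into $L+h$, where
\[
  h=\frac{p_i}{n_i}\big(\ell(\cdot,z')-\ell(\cdot,z_{ij})\big).
\]
The function $L+h$ has the same law as $L$, so it is almost surely $\mu$-strongly convex on $\W$. For $w\in\W$, optimality of $\hat w$ gives $\langle\nabla L(\hat w),w-\hat w\rangle\ge0$. Therefore
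\begin{align*}
  (L+h)(w)&\ge L(\hat w)+h(\hat w)+\langle\nabla h(\hat w),w-\hat w\rangle+\frac\mu2\|w-\hat w\|^2\\
  &\ge\min_\W L+h(\hat w)-\frac{\|\nabla h(\hat w)\|^2}{2\mu}.
\end{align*}
Minimize over $w$ and take expectations. Since $\E\min_\W(L+h)=\E\min_\W L$, the minima cancel. As $z'$ is independent of $\hat w$, what remains is, by \eqref{eq:facts},
\[
  \frac{p_i}{n_i}\,\E\big[F_i(\hat w)-\ell(\hat w,z_{ij})\big]=\E h(\hat w)\le\frac{\E\|\nabla h(\hat w)\|^2}{2\mu}\le\frac{4\beta\linf}{\mu}\cdot\frac{p_i^2}{n_i^2}.
\]
Summing over all records gives $\E[F(\hat w)-L(\hat w)]\le4\beta\linf v/\mu$. Finally, $\E L(\hat w)\le\E L(u)=F(u)$.
\end{proof}

\begin{theorem}[Risk of \PLT]\label{thm:plt}
Under Assumption~\ref{as:reg}(a, b), \PLT{} satisfies, for every $i\in[m]$,
\begin{equation}\label{eq:plt}
  \E[\ier_i]\le\frac{4\beta\linf}{\mu n_i}.
\end{equation}
\end{theorem}

\begin{proof}
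Apply Lemma~\ref{lem:value} with all the weight on client $i$ and with $u=w_i^\star$.
\end{proof}

\subsubsection{Analysis of \FA}

\begin{theorem}[Risk of \FA]\label{thm:fa}
Let Assumption~\ref{as:reg} hold, and let $p$ be any probability vector. Under Assumption~\ref{as:het}(a), \FA{} satisfies
\begin{equation}\label{eq:fa-aer}
  \E[\aer_p]\le\frac{4\beta\linf}{\mu}\,v+\frac\beta2R^2 .
\end{equation}
Under Assumption~\ref{as:het}(b), it satisfies, for every $i\in[m]$,
\begin{equation}\label{eq:fa-ier}
  \E[\ier_i]\le\frac{4\beta\sigma^2}{\mu^2}\,v+\frac{3\beta^2}{\mu}R^2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:facts}, $F(\bar w)\le\sum_ip_iF_i(w_i^\star)+\beta R^2/2$. Lemma~\ref{lem:value} with $u=\bar w$ then gives \eqref{eq:fa-aer}. The bound \eqref{eq:fa-ier} comes from expanding the inequality $L(\hat w)\le L(\bar w)$; see Appendix~\ref{app:ier}.
\end{proof}

Theorems~\ref{thm:plt} and~\ref{thm:fa} contain Theorems 4 and 6 of \citet{chen2023}, which assume in addition that $n_i\ge4\beta/\mu$ and $n_i\ge4\beta p_i/\mu$, respectively. In \eqref{eq:fa-ier}, the coefficient of $R^2$ has order $\beta^2/\mu$ in place of their $\beta^3/\mu^2$.

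\subsection{Lower Bounds}

From here on $p_i=n_i/N$, and the two target rates are
\[
  \psi=\Big(\frac{dm}N\wedge R^2\Big)+\frac dN,\qquad \psi_i=\Big(\frac d{n_i}\wedge R^2\Big)+\frac dN .
\]
The log-odds of a label $y\in\{\pm1\}$ is $\log(\PP(y=1)/\PP(y=-1))$. Let $\pi$ be the law of a uniform variable on $[-2,2]$ clipped to $[-1,1]$. It has density $1/4$ on $(-1,1)$ and mass $1/4$ at each endpoint.

As a parameter $t$ moves from $-1$ to $1$, the mean of an accurate estimator has to follow it. The next lemma rests on the fact that the estimator's error bounds both how far this mean is from $t$ and how fast it can move.

\begin{lemma}[A scalar information inequality]\label{lem:scalar}
Let $t\sim\pi$. Given $t$, let $y_1,\dots,y_n$ be independent labels with log-odds $a_j+b_jt$, where $a_j,b_j$ are constants and $\sum_jb_j^2\le4$. Then every real function $T$ of the labels satisfies $\E(T-t)^2\ge1/4$.
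\end{lemma}

\begin{proof}
Write $\PP_t,\E_t$ for probability and expectation given $t$, and set
\[
  q_j=\PP_t(y_j=1),\qquad\phi(t)=\E_tT,\qquad r(t)=\sqrt{\E_t(T-t)^2}.
\]
The score $s=\partial_t\log\PP_t(y)=\sum_jb_j(\ind\{y_j=1\}-q_j)$ has mean zero and variance $\sum_jb_j^2q_j(1-q_j)\le1$. Differentiating the finite sum $\phi$ and applying Cauchy--Schwarz gives $\phi'(t)=\E_t[(T-t)s]\le r(t)$. Also $|\phi(t)-t|\le r(t)$. Hence
\[
  2=\big(1-\phi(1)\big)+\int_{-1}^1\phi'+\big(\phi(-1)+1\big)\le r(1)+\int_{-1}^1r+r(-1)=4\,\E r(t),
\]
and so $\E(T-t)^2=\E[r(t)^2]\ge(\E r(t))^2\ge1/4$.
\end{proof}

We apply the lemma to the following \emph{logistic model}. A record of client $i$ is a pair $(X,y)$. The design $X$ is a matrix with $d$ columns, each of norm at most $c_X$, and its law does not depend on the parameters. Given $X$, the entries of $y$ are independent labels whose log-odds are the entries of $Xw_i^\star$. The loss is the negative log-likelihood. The logistic regression of \citet{chen2023} is the case where $X$ is a single row with i.i.d.\ centered entries bounded by $c_X$.

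\begin{theorem}[Lower bounds for estimation]\label{thm:lb}
In the logistic model, suppose that $\W$ contains a cube $w^\circ+[-\tau,\tau]^d$, and put
\[
  c=\min\Big\{1,\ \frac2{c_X},\ \frac\tau2\min_i\sqrt{n_i}\Big\}.
\]
For all estimators $\hat w_1,\dots,\hat w_m$, possibly randomized, and every event $\mathsf E$ determined by the designs,
\begin{align}
  \sup_{\cP_1}\ \sum_ip_i\,\E\big[\|\hat w_i-w_i^\star\|^2\ind_{\mathsf E}\big]&\ge\frac{c^2}8\,\PP(\mathsf E)\,\psi,\label{eq:lb-aer}\\
  \sup_{\cP_2}\ \E\big[\|\hat w_i-w_i^\star\|^2\ind_{\mathsf E}\big]&\ge\frac{c^2}8\,\PP(\mathsf E)\,\psi_i\qquad\text{for every }i\in[m].\label{eq:lb-ier}
\end{align}
\end{theorem}

\begin{proof}
We draw each $w_i^\star$ as a shared part plus a personal part and apply Lemma~\ref{lem:scalar} to every coordinate of either part; see Appendix~\ref{app:lb}.
\end{proof}

Taking $\mathsf E$ to be the sure event gives Theorem 8 of \citet{chen2023}, without its hypothesis $n_i\asymp n_{i'}$. Some room in $\W$ is necessary, since the risk vanishes when $\W$ is a point. The original proof tacitly places a cube with side of order $n_i^{-1/2}$ in $\W$, and this is exactly the condition for $c$ to be of constant order. For a fixed $\W$ with nonempty interior, $c=1\wedge(2/c_X)$ once the samples are large.

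To pass to excess risks, we choose a design for which strong convexity is automatic. The \emph{identity-design family} is the logistic model with $X=I_d$ and $\W=[-1,1]^d$. Its loss is $\ell(w,y)=\sum_{k\in[d]}\log(1+e^{-y_kw_k})$.

\begin{corollary}[Lower bounds for excess risk]\label{cor:lb}
The identity-design family satisfies Assumption~\ref{as:reg} with compact $\W$ and with $\beta=1/4$, $\mu=1/6$, $\linf=2d$, $\sigma^2=d/4$. On this family, for all $d$, $m$, $n_1,\dots,n_m$ and $R$, every randomized algorithm satisfies
\[
  \sup_{\cP_1}\E[\aer_p]\ge\frac{\psi}{384},\qquad\sup_{\cP_2}\E[\ier_i]\ge\frac{\psi_i}{384}\quad\text{for every }i\in[m].
\]
\end{corollary}

\begin{proof}
The Hessian of $\ell(\cdot,y)$ is diagonal with entries $e^{w_k}/(1+e^{w_k})^2$. These lie in $(0,1/4]$ everywhere and exceed $1/6$ on $\W$. On $\W$ we have $\ell\le d\log(1+e)\le2d$. Under $\mathcal D_i$, each coordinate of $\nabla\ell(w_i^\star,y)$ is, up to sign, a centered Bernoulli variable. So $w_i^\star$ minimizes $F_i$, and we may take $\sigma^2=d/4$.

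The risk $F_i$ is a sum of convex functions of single coordinates, each minimized in $[-1,1]$. Clipping the coordinates of $\hat w_i$ to $[-1,1]$ therefore cannot increase it, and we may assume $\hat w_i\in\W$. Strong convexity then gives $\ier_i\ge\|\hat w_i-w_i^\star\|^2/12$. Apply Theorem~\ref{thm:lb} with $c_X=\tau=1$, so that $c\ge1/2$.
\end{proof}

Corollary 9 of \citet{chen2023} asserts the existence of instances that satisfy the assumptions on an event of high probability and force an average risk of order $\mu\big((\beta m/N\wedge R^2)+\beta/N\big)$ on that event. For $\ier_i$, the ratio $m/N$ becomes $1/n_i$. As in any minimax bound, the worst parameters may depend on the algorithm. Corollary~\ref{cor:lb} proves this assertion with an event of probability one. Indeed, $\psi$ and $\psi_i$ dominate those rates whenever $\mu\lesssim1$ and $\beta\lesssim d$, which covers the constants of their instances as well as ours.

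The same inequalities also follow for their single-row instances. For outputs in $\W$, multiply \eqref{eq:lb-aer} and \eqref{eq:lb-ier} by half the strong convexity constant of the $F_i$. This works for every design event $\mathsf E$, and in particular for theirs.

\subsection{Implications: The Alternative between the Baselines}

With $(\beta,\mu,\linf,\sigma)$ of constant order, Theorems~\ref{thm:plt} and~\ref{thm:fa} bound the average risks of the two baselines by constant multiples of $m/N$ and $R^2+1/N$ on every instance. The smaller of these two quantities is at most \eqref{eq:rate}, and Corollary~\ref{cor:lb} shows that no algorithm improves on this order. The same holds for $\ier_i$, with $1/n_i$ in place of $m/N$. This is the alternative of \citet{chen2023}.

\paragraph{Explicit constants.}
On the identity-design family, the bounds match in the dimension as well. Substituting its constants into \eqref{eq:plt}--\eqref{eq:fa-ier} gives
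\[
  \frac\psi{384}\le\inf\sup_{\cP_1}\E[\aer_p]\le12\,\psi,\qquad
  \frac{\psi_i}{384}\le\inf\sup_{\cP_2}\E[\ier_i]\le12\,\psi_i,
\]
where the infima range over all algorithms. \FA{} achieves the first upper bound when $R^2\le dm/N$, and \PLT{} achieves it otherwise. For the second, the threshold is $d/n_i$.

\paragraph{Neither baseline suffices alone.}
On the same family, any single shared model in $\W$ has $\aer_p\ge\sum_ip_i\|w_i^\star-\bar w\|^2/12$. So \FA{} pays at least $R^2/12$ whenever Assumption~\ref{as:het}(a) holds with equality. Conversely, \PLT{} has worst-case average risk at least $d/(384\max_in_i)$ even when $R=0$. To see this, apply Corollary~\ref{cor:lb} to a single client who holds $\max_in_i$ records, draws $i\sim p$, and trains on the first $n_i$ of them. For balanced samples, the threshold is thus sharp up to a constant.

\section{Discussion}\label{sec:disc}

The alternative between \FA{} and local training rests on two facts. Resampling a record preserves the expected minimum of the objective, and the mean of an estimator cannot follow a parameter to which the labels barely respond. We have not treated the separate analysis of \textsc{FedProx} in \citet{chen2023}, on which the alternative does not depend; see \citet{yu2025} for that question. Two problems are not settled here.
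\begin{itemize}
\item \emph{Dependence on the condition number.} Our hard family has $\beta/\mu=3/2$. It says nothing about how the minimax risk grows with this ratio.
\item \emph{Approximate minimizers.} Lemma~\ref{lem:value} uses exact first-order optimality. It would be useful to have an equally direct argument for the iterates of \FA{} after finitely many rounds.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:lb}: Lower Bounds}\label{app:lb}

Let $t_0,t_1,\dots,t_m\in[-1,1]^d$ have i.i.d.\ coordinates with law $\pi$, independent of the designs and of the estimators' random seed. Set
\[
  w_i^\star=w^\circ+\delta_0t_0+\delta_it_i,\qquad\delta_0=\frac c{\sqrt N},\qquad0\le\delta_i\le\frac c{\sqrt{n_i}},
\]
with $\delta_1,\dots,\delta_m$ chosen below. Since $\delta_0+\delta_i\le\tau$, every $w_i^\star$ lies in $\W$.

Fix a client $i$, a coordinate $k$, and an index $l\in\{0,i\}$. Condition on the designs, the seed, and all coordinates of $t_0,\dots,t_m$ except $t=t_{l,k}$. Every log-odds is then affine in $t$. The variable $t$ affects $N$ records if $l=0$ and $n_i$ records if $l=i$. Within an affected record, the slopes are $\delta_l$ times the $k$-th column of the design. In both cases the squared slopes therefore sum to at most $c^2c_X^2\le4$.

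Under this conditioning, $w_{i,k}^\star=\alpha+\delta_lt$ for a constant $\alpha$. Lemma~\ref{lem:scalar}, applied to $T=(\hat w_{i,k}-\alpha)/\delta_l$, shows that $\hat w_{i,k}$ has conditional mean squared error at least $\delta_l^2/4$. (This is trivial if $\delta_l=0$.) Integrate out everything but the designs, average over the two values of $l$, and sum over $k$:
\begin{equation}\label{eq:bayes}
  \E\big[\|\hat w_i-w_i^\star\|^2\,\big|\,\text{designs}\big]\ge\frac18\Big(d\,\delta_i^2+\frac{c^2d}N\Big).
\end{equation}
We may multiply \eqref{eq:bayes} by $\ind_{\mathsf E}$ and take expectations. A supremum is at least an average, so it only remains to choose scales that keep the prior inside $\cP_1$ or $\cP_2$.

For \eqref{eq:lb-aer}, take $\delta_i^2=\frac{c^2}{n_i}\big(1\wedge\frac{NR^2}{dm}\big)$ for all $i\in[m]$. Comparing $\bar w$ with the point $w^\circ+\delta_0t_0$ gives
\[
  \sum_ip_i\|w_i^\star-\bar w\|^2\le\sum_ip_i\,d\,\delta_i^2=c^2\Big(\frac{dm}N\wedge R^2\Big)\le R^2 .
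\]
So the prior is supported in $\cP_1$, and the $p$-average of \eqref{eq:bayes} has right-hand side $c^2\psi/8$.

For \eqref{eq:lb-ier}, take $d\,\delta_i^2=c^2\big(\frac d{n_i}\wedge R^2\big)$ for the given client, and $\delta_{i'}=0$ for all other clients. All local models, and hence also $\bar w$, lie on a segment of length $\|\delta_it_i\|\le R$. So the prior is supported in $\cP_2$, and the right-hand side of \eqref{eq:bayes} is $c^2\psi_i/8$. \qed

\section{Proof of Theorem~\ref{thm:fa}: The Client-Wise Bound}\label{app:ier}

We follow the method that \citet{chen2023} adapted from \citet{foster2019}, but expand each $L_i$ around $w_i^\star$ instead of $\bar w$. Here $p$ is arbitrary. Let
\[
  A(w)=\sum_ip_i\big(L_i(w_i^\star)+\langle\nabla L_i(w_i^\star),w-w_i^\star\rangle\big).
\]
This function is affine. Its gradient $g=\sum_ip_i\nabla L_i(w_i^\star)$ is a sum of independent centered terms, one for each record, so $\E\|g\|^2\le\sigma^2v$.

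Put $\rho=\|\hat w-\bar w\|$. Jensen's inequality gives $\rho^2\le\sum_ip_i\|\hat w-w_i^\star\|^2$. By strong convexity, optimality of $\hat w$ and smoothness, in that order,
\[
  A(\hat w)+\frac\mu2\rho^2\le L(\hat w)\le L(\bar w)\le A(\bar w)+\frac\beta2R^2 .
\]
Since $A(\bar w)-A(\hat w)\le\|g\|\rho\le\mu\rho^2/4+\|g\|^2/\mu$, it follows that
\[
  \rho^2\le\frac{4\|g\|^2}{\mu^2}+\frac{2\beta}{\mu}R^2 .
\]
By \eqref{eq:facts} and Assumption~\ref{as:het}(b), $\ier_i\le\beta(\rho^2+R^2)$. Taking expectations and using $\mu\le\beta$ proves \eqref{eq:fa-ier}. \qed

\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296(23):1021--1024, 1983.

\bibitem[Auddy et~al.(2026)]{auddy2026}
A.~Auddy, X.~Peng, and S.~Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

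\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Charles and Papailiopoulos(2018)]{charles2018}
Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{International Conference on Machine Learning}, 2018. arXiv:1710.08402.

\bibitem[Chen et~al.(2023)]{chen2023}
S.~Chen, Q.~Zheng, Q.~Long, and W.~J. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? \emph{Journal of Machine Learning Research}, 24(262):1--59, 2023. arXiv:2103.01901.

\bibitem[Cheng et~al.(2023)]{cheng2023}
C.~Cheng, G.~Cheng, and J.~Duchi. Collaboratively learning linear models with structured missing data. arXiv:2307.11947, 2023.

\bibitem[Chernoff(1956)]{chernoff1956}
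H.~Chernoff. Large-sample theory: Parametric case. \emph{Annals of Mathematical Statistics}, 27(1):1--22, 1956.

\bibitem[Duan and Wang(2023)]{duan2023}
Y.~Duan and K.~Wang. Adaptive and robust multi-task learning. \emph{Annals of Statistics}, 51(5), 2023. arXiv:2202.05250.

\bibitem[Foster et~al.(2019)]{foster2019}
D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Hodges and Lehmann(1951)]{hodges1951}
J.~L. Hodges, Jr. and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{Artificial Intelligence and Statistics}, pages 1273--1282, 2017.

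\bibitem[Nguyen-Cung and Nguyen(2026)]{nguyen2026}
T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Polyak(1963)]{polyak1963}
B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem[Polyanskiy and Wu(2025)]{polyanskiy2025}
Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem[Shalev-Shwartz et~al.(2009)]{shalev2009}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{Conference on Learning Theory}, 2009.

\bibitem[Young(2026)]{young2026}
E.~H. Young. The augmented van Trees inequality. arXiv:2603.04686, 2026.

\bibitem[Yu et~al.(2025)]{yu2025}
X.~Yu, Z.~He, Y.~Sun, L.~Xue, and R.~Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. In \emph{International Conference on Machine Learning}, PMLR 267:73009--73050, 2025. arXiv:2410.08934.

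\end{thebibliography}

\end{document}
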